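# Regularization by Denoising: The Statistical Price of the Explicit Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reehorst and Schniter showed that the explicit regularizer of Regularization by Denoising (RED) explains the RED algorithms only if the denoiser is homogeneous and has a symmetric Jacobian, and that popular denoisers fail this test. We show that better denoiser design cannot always repair the failure. We study Gaussian denoising of $N$-pixel images of fixed energy, with unit noise variance and signal-to-noise ratio $S$. Either condition alone costs $o(N)$ in mean-squared error (MSE). Yet there are priors with minimum MSE $o(N)$ on which the two together, with a locally Lipschitz regularizer, force an MSE of order $N$. As $N\to\infty$, the worst-case excess MSE per pixel lies between
$$\frac{\ln^2(1+S)}{4(1+S)}$$
and one seventh of this value, and the upper bound is asymptotically exact as $S\to0$ and as $S\to\infty$. The lower bound also holds for global minimizers of the RED cost built from any homogeneous denoiser, where it is again exact as $S\to\infty$. Without the energy constraint, we give a prior on which a RED algorithm attains MSE $O(N^{2/3})$, while every such minimizer has MSE at least $N-O(N^{2/3})$.

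## I. Introduction

Suppose that an image $x\in\mathbb R^N$, drawn from a prior $p$, must be estimated from
$$y=x+z,\qquad z\sim\mathcal N(0,I),\tag{1}$$
with $z$ independent of $x$. Given a denoiser $f$, Romano, Elad, and Milanfar [1] proposed to minimize the *RED cost*
$$\tfrac12\|r-y\|^2+\lambda\rho_f(r),\qquad \rho_f(r)\triangleq\tfrac12r^\top(r-f(r)),\tag{2}$$
where $\lambda>0$. Their algorithms rest on the gradient rule
$$\nabla\rho_f(r)=r-f(r).\tag{3}$$
Reehorst and Schniter [2] showed that (3) needs Jacobian symmetry as well as homogeneity. They found it badly violated by all six denoisers that they tested.

One might conclude that the right denoiser has simply not been built. Bias-free networks are homogeneous [3], gradient networks have symmetric Jacobians [4], [5], and the form of $\rho_f$ now serves as an architecture for learned energies [6]. This raises a question:

> *How accurate can a denoiser be if it obeys (3)? And how accurate can the minimizer of (2) be if $f$ is homogeneous?*

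We first answer for priors supported on a sphere, where homogeneity alone turns out to be asymptotically free. We construct priors whose noise can be removed almost completely, although no denoiser with a locally Lipschitz regularizer can do so while obeying (3). Under a mild growth condition, it cannot even obey (3) approximately. We then prove upper bounds for every prior on the sphere. They identify the responsible quantity as the variance of the Tweedie regularizer of [2], and they match the lower bound, including its constant, at both extremes of the signal-to-noise ratio (SNR).

We also revisit the observation in [2] that the RED algorithms do not minimize (2). For a Gaussian scale mixture, we prove that this is essential to their success. One of them removes almost all of the noise, while minimizing (2) removes almost none, whichever homogeneous denoiser and weight are used.

Section II provides background. Sections III and IV prove the lower and upper bounds. Section V compares RED fixed points with RED minimizers, and Section VI concludes.

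## II. Background

### A. Notation

We write $\operatorname{mse}(f)=\mathbb E\|f(y)-x\|^2$, and $\operatorname{mmse}$ for its minimum over all $f$. For a random vector $u$, let $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$.

A denoiser is *homogeneous* if $f(tr)=tf(r)$ for all $r$ and all $t>0$. This is equivalent to the local homogeneity of [1], [2] holding throughout $\mathbb R^N$, since the latter makes $f(tr)/t$ locally constant in $t$.

Let $\mathcal P_N(S)$ be the set of priors supported on $\{\|x\|^2=NS\}$, and put
$$P=1+S,\qquad \ell=\ln P,\qquad R=\sqrt{NP}.$$
Under such a prior, $\|y\|_{L^2}=R$. In Sections III and IV, asymptotic notation refers to $N\to\infty$ with $S>0$ fixed, unless stated otherwise.

### B. Exact Denoisers and RED Minimizers

We call $f$ *exact* if $f=\nabla\Psi$ almost everywhere (a.e.) for a locally Lipschitz $\Psi$ that is 2-homogeneous, i.e., $\Psi(tr)=t^2\Psi(r)$ for $t>0$.

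A *RED minimizer* is a map that assigns to every $y$ a global minimizer of (2), for some fixed $\lambda>0$ and homogeneous $f$. Here $f$ need not be continuous or have a symmetric Jacobian, and the cost need not be convex.

**Lemma 1 (Exact denoisers).**

(a) *If $\rho_f$ is locally Lipschitz and (3) holds a.e., then $f$ is exact. Conversely, after modification on a null set, an exact $f$ is homogeneous, grows at most linearly, has $\rho_f=\frac12\|\cdot\|^2-\Psi$, and obeys (3) a.e.*

(b) *Every RED minimizer is exact.*

(c) *If $\Psi$ is finite, convex, 2-homogeneous, and positive away from $0$, then $\nabla\Psi$ agrees a.e. with a RED minimizer whose cost is convex and whose denoiser is exact.*

*Proof.* (a) Rule (3) gives $r^\top\nabla\rho_f=2\rho_f$ a.e. Hence $t^{-2}\rho_f(tr)$ is constant along almost every ray, and along every ray by continuity. Take $\Psi=\frac12\|\cdot\|^2-\rho_f$.

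Conversely, the points where $\Psi$ is differentiable form a cone containing $0$, on which $r^\top\nabla\Psi=2\Psi$. Set $f=\nabla\Psi$ there and $f(r)=2\Psi(r)r/\|r\|^2$ elsewhere. This $f$ has the stated properties.

(b) The function $\Psi(y)=\sup_r\{r^\top y-\frac12\|r\|^2-\lambda\rho_f(r)\}$ is convex and 2-homogeneous. It is finite because the supremum is attained, and hence it is locally Lipschitz. Every minimizer of (2) lies in $\partial\Psi(y)$, which equals $\{\nabla\Psi(y)\}$ a.e.

(c) The conjugate $\Psi^*$ is finite, convex, and 2-homogeneous. By (a), some exact homogeneous $f$ has $\lambda\rho_f=\Psi^*-\frac12\|\cdot\|^2$. Up to a constant, (2) is then $\Psi^*(r)-r^\top y$, whose set of minimizers is $\partial\Psi(y)$. ∎

We always use the version of an exact denoiser given by (a). The infima of the MSE over homogeneous denoisers, exact denoisers, and RED minimizers therefore satisfy
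$$\operatorname{mmse}\le\operatorname{mse}_{\rm hom}\le\operatorname{mse}_{\rm ex}\le\operatorname{mse}_{\rm red}.$$

### C. Tweedie Regularization

Let $\rho_{\rm TR}=-\ln p_y$, where $p_y$ is the density of $y$. By Tweedie's formula [7], the MMSE denoiser is $y-\nabla\rho_{\rm TR}(y)$. Jacobian symmetry alone thus costs nothing [2]. We will need the *varentropy* of the noisy image,
$$V\triangleq\operatorname{Var}\rho_{\rm TR}(y).$$

We also use the I-MMSE identity [8]. If $c$ has finite second moment and $z$ is an independent standard Gaussian vector, then
$$I(c;\sqrt q\,c+z)=\frac12\int_0^q\mathbb E\big\|c-\mathbb E[c\mid\sqrt g\,c+z]\big\|^2\,dg.\tag{4}$$

## III. Limits of the RED Regularizer

Call $f$ *regular* if $\rho_f$ is locally Lipschitz and both $f$ and $\nabla\rho_f$ grow at most polynomially. For such $f$, define the gradient defect
$$\operatorname{def}(f)=\mathbb E\|\nabla\rho_f(y)-(y-f(y))\|^2.$$
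This is an unnormalized version of the gradient error measured in [2]. Exact denoisers are regular and have zero defect. Define also
$$\Lambda(s)=\arcsin\sqrt{\tfrac{1+s}{P}}-\arcsin\sqrt{\tfrac1P},\qquad
\beta(S)=\max_{0\le s\le S}\frac{\ln^2(1+s)}{4P(1+\Lambda(s))^2}.\tag{5}$$

**Theorem 1 (Lower bound).** *For every $S>0$ there are priors $p_N\in\mathcal P_N(S)$ with $\operatorname{mmse}\le\operatorname{mse}_{\rm hom}=o(N)$ such that, uniformly over regular $f$,*
$$\sqrt{\operatorname{mse}(f)}+\sqrt{\operatorname{def}(f)}\ge\sqrt{\beta(S)N}-o(\sqrt N).$$
*In particular, $\operatorname{mse}_{\rm red}\ge\operatorname{mse}_{\rm ex}\ge\beta(S)N-o(N)$.*

The proof plays the value of $\rho_f$ against its gradient. An accurate denoiser has $y-f(y)\approx z$, so $\rho_f(y)\approx N/2$ for simple and complex images alike. But (3) forces $\rho_f$ to increase along a path of image ensembles whose information content increases. The difficulty is to find a *short* such path on which accurate denoising is possible throughout.

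### A. A Path Inequality

Let $\omega$ be uniform on a finite set and independent of $z$. For each $\omega$, let $x_t=x_t(\omega)$, $0\le t\le s$, be an absolutely continuous path on $\{\|x\|^2=NS\}$. Put $y_t=x_t+z$ and
$$u_t=\mathbb E[\dot x_t\mid y_t],\qquad W=\int_0^s\mathbb E[z^\top u_t]\,dt,\qquad\Gamma=\int_0^s\|u_t\|_{L^2}\,dt.$$
The *path prior* is the law of $x_t$ when $t$ is drawn independently from the probability measure
$$\frac{\frac R2\delta_0+\frac R2\delta_s+\|u_t\|_{L^2}\,dt}{R+\Gamma}.\tag{6}$$

**Lemma 2 (Path inequality).** *Under the path prior, every regular $f$ obeys*
$$\sqrt{\operatorname{mse}(f)}+\sqrt{\operatorname{def}(f)}\ge\frac W{R+\Gamma}.$$

*Proof.* Let $M(t)=\mathbb E\rho_f(y_t)$ and $e_t=f(y_t)-x_t$, and write $\nabla\rho_f(y_t)=z-e_t+d_t$. By the definition of $\rho_f$,
$$2M(t)=\mathbb E[y_t^\top(z-e_t)]=N-\mathbb E[y_t^\top e_t].$$
Therefore $M(s)-M(0)\le\frac R2(\|e_0\|_{L^2}+\|e_s\|_{L^2})$.

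The Gaussian smoothing of $\rho_f$ is smooth, so $M$ is absolutely continuous. For a.e. $t$,
$$\dot M(t)=\mathbb E[\nabla\rho_f(y_t)^\top\dot x_t]=\mathbb E[(z-e_t+d_t)^\top u_t].$$
Integrating and applying Cauchy–Schwarz gives
$$W\le\tfrac R2\big(\|e_0\|_{L^2}+\|e_s\|_{L^2}\big)+\int_0^s\big(\|e_t\|_{L^2}+\|d_t\|_{L^2}\big)\|u_t\|_{L^2}\,dt.$$
Divide by $R+\Gamma$ and apply Jensen's inequality under (6). ∎

### B. A Path Through a Tree Code

Let $s>0$ attain the maximum in (5), and let $n=N-1$. Fix an integer $J\ge1$, define $q$ by $(1+q)^J=1+s$, and fix $q'\in(0,q)$. These parameters stay fixed as $N$ grows, until the last step of the proof.

Take a rooted tree of depth $J$ in which every internal node has $B=\lceil(1+q')^{n/2}\rceil$ children. Label its non-root nodes by vectors in $\mathbb R^n$, working down from the root. Given the earlier levels, the labels are independent. Each is uniform on the sphere of radius $\sqrt n$ in the orthogonal complement of its ancestors' labels.

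Call the labeled tree $\mathcal T$. Let $\omega$ be an independent uniform leaf, and let $c_1,\dots,c_J$ be the mutually orthogonal labels on the path to it.

Put $t_j=(1+q)^j-1$ and $\alpha_i=\sqrt{q/(1+q)^i}$. For $t\in[t_{j-1},t_j]$, define
$$\xi_t=\sqrt{1+t}\sum_{i<j}\alpha_ic_i+b\,c_j,\qquad b=\sqrt{\frac{1+t}{1+t_{j-1}}-1}\in[0,\sqrt q].\tag{7}$$
The pieces agree at the points $t_j$, and $\xi_t$ is absolutely continuous. Since $\sum_{i<j}\alpha_i^2=1-1/(1+t_{j-1})$, we have $\|\xi_t\|^2=nt$. Hence
$$x_t=\big(\sqrt{NS-nt},\ \xi_t\big)$$
lies on the required sphere. In this section, $y_t'$ and $z'$ denote the last $n$ coordinates of $y_t$ and $z$.

We now define a denoiser $f_{\mathcal T}$ that does not depend on $t$. Choose $\kappa>0$ with
$$\frac{q'}{1+q'}<\kappa^2<\frac q{1+q}.$$
Start at the root. At each node, form the *residual*, which is the projection of $y'$ orthogonal to all labels selected so far. Move to the first child whose label has cosine at least $\kappa$ with the residual. Stop if there is no such child or the residual is zero. Output $\Pi y$, where $\Pi$ projects onto the span of the first coordinate axis and the selected labels. This denoiser is homogeneous.

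**Lemma 3 (Decodability).** *Let $\operatorname{err}_t=\mathbb E[\|f_{\mathcal T}(y_t)-x_t\|^2\mid\mathcal T]$. Then $\operatorname{err}_t\le R^2$, and $\mathbb E\operatorname{err}_t\le qN+o(N)$ uniformly in $t$. If $t\ge t_j$, the first $j$ branches of $\omega$ are recovered with probability $1-o(1)$.*

*Proof.* A uniform direction in $\mathbb R^d$ has cosine at least $\kappa$ with a fixed direction with probability at most $(1-\kappa^2)^{(d-1)/2}$. Indeed, the cap lies in a ball of radius $\sqrt{1-\kappa^2}$, and surface area is monotone on convex bodies.

Condition on $\omega,c_1,\dots,c_J$, and $z$. Each wrong child of a node on the true path remains uniform in a subspace of dimension at least $n-J+1$, and this subspace contains the residual at that node. The probability that any such child passes the test is therefore at most
$$JB(1-\kappa^2)^{(n-J)/2}=o(1).$$

Now let $t\ge t_i$. After $c_1,\dots,c_{i-1}$ are removed, the residual has squared norm $n(1+t)/(1+t_{i-1})+O_{\mathbb P}(\sqrt n)$. Its inner product with $c_i$ is $n\alpha_i\sqrt{1+t}+O_{\mathbb P}(\sqrt n)$. The cosine thus converges in probability to $\sqrt{q/(1+q)}>\kappa$, uniformly in $t$.

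So, with probability $1-o(1)$, the search never leaves the true path and selects every $c_i$ with $t_i\le t$. On this event,
$$\|\Pi y_t-x_t\|^2=\|\Pi z\|^2+\|(I-\Pi)x_t\|^2\le\|\Pi_\omega z\|^2+qn,$$
where $\Pi_\omega$ projects onto the span of the first axis and $c_1,\dots,c_J$. We have $\mathbb E\|\Pi_\omega z\|^2=J+1$.

In all cases the squared error is at most $\|z\|^2+NS$. This gives $\operatorname{err}_t\le R^2$ and, by Cauchy–Schwarz, an $o(N)$ contribution from the exceptional event. ∎

Next we show that the noisy ensemble moves almost as if $\xi_t$ were Gaussian. For a given tree, let
$$u_t=\mathbb E[\dot x_t\mid y_t,\mathcal T],\qquad
u_t^*=\Big(\frac{-n}{2\sqrt{NS-nt}},\ \frac{y_t'}{2(1+t)}\Big),\qquad
\Delta=\int_0^s\|u_t-u_t^*\|_{L^2}\,dt,$$
where the norm is conditional on $\mathcal T$.

**Lemma 4 (Gaussian velocity).** *Let $\theta=\ln\frac{1+q}{1+q'}$. For all large $N$,*
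$$\mathbb E\Delta\le J(1+q^{1/4})\,\theta^{1/3}\sqrt N.$$

*Proof.* Fix $j$ and $t\in(t_{j-1},t_j)$, and put $w=bc_j+z'$. From (7), $\dot b=(1+b^2)/(2b(1+t))$, and so
$$\dot\xi_t-\frac{y_t'}{2(1+t)}=\dot b\Big(c_j-\frac b{1+b^2}w\Big).\tag{8}$$
Let $\mathcal F$ consist of $\mathcal T$ and the first $j-1$ branches of $\omega$, and define
$$D(b^2)=\mathbb E\Big\|\mathbb E[c_j\mid w,\mathcal F]-\frac b{1+b^2}w\Big\|^2.$$
The vector $y_t$ is determined by $w$, $\mathcal F$, and the independent first coordinate of $z$. Thus (8) and Jensen's inequality show that the mean of $\|u_t-u_t^*\|_{L^2}$ over trees is at most $\dot b\sqrt{D(b^2)}$.

The linear estimate $bw/(1+b^2)$ of $c_j$ has MSE $n/(1+b^2)$. By orthogonality,
$$D(b^2)=\frac n{1+b^2}-\mathbb E\|c_j-\mathbb E[c_j\mid w,\mathcal F]\|^2\le n.$$
At $b^2=q$, Lemma 3 and Fano's inequality give $I(c_j;w\mid\mathcal F)\ge(1-o(1))\ln B$. Applying (4) conditionally on $\mathcal F$, we get, for large $N$,
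$$\int_0^qD(g)\,dg\le n\ln(1+q)-2(1-o(1))\ln B\le2\theta n.$$
Split the integral over $b$ at $b_0=\theta^{1/3}$. Using $D\le n$ below $b_0$ and Cauchy–Schwarz above it,
$$\int_0^{\sqrt q}\sqrt{D(b^2)}\,db\le b_0\sqrt n+q^{1/4}\sqrt{\theta n/b_0}=(1+q^{1/4})\theta^{1/3}\sqrt n.$$
Summing over $j$ completes the proof. ∎

### C. Proof of Theorem 1

For every tree, $\mathbb E[z^\top u_t^*]=n/(2(1+t))$ and
$$\|u_t^*\|_{L^2}^2\le\frac N4\Big(\frac1{S-t}+\frac1{1+t}\Big)=R^2\Lambda'(t)^2.$$
Consequently,
$$W\ge\tfrac n2\ln(1+s)-\sqrt N\,\Delta,\qquad\Gamma\le R\Lambda(s)+\Delta.\tag{9}$$

Let $\mu=\frac12\delta_0+\frac12\delta_s+\Lambda'(t)\,dt$ on $[0,s]$. Its mass is at most $1+\pi/2<3$. The measure (6) is dominated by $\mu+R^{-1}\|u_t-u_t^*\|_{L^2}\,dt$. Since $\operatorname{err}_t\le R^2$, the path prior satisfies
$$\operatorname{mse}(f_{\mathcal T})\le\int\operatorname{err}_t\,d\mu+R\Delta.\tag{10}$$

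Given a small $\varepsilon>0$, choose $J$ so that $q\le\varepsilon$. Then choose $q'$ so that $J(1+q^{1/4})\theta^{1/3}\le\varepsilon$. By Lemmas 3 and 4, for all large $N$ there is a tree with
$$\frac\Delta{\sqrt N}+\frac1N\int\operatorname{err}_t\,d\mu\le4\varepsilon.$$
Fix that tree and take its path prior. By (10), $\operatorname{mse}_{\rm hom}\le4\varepsilon(1+\sqrt P)N$. By (9) and Lemma 2, every regular $f$ satisfies
$$\sqrt{\operatorname{mse}(f)}+\sqrt{\operatorname{def}(f)}\ge\sqrt N\;\frac{\frac n{2N}\ln(1+s)-4\varepsilon}{\sqrt P\,(1+\Lambda(s))+4\varepsilon}.$$
Letting $\varepsilon\to0$ sufficiently slowly with $N$ proves the theorem. ∎

The requirement that $\rho_f$ be locally Lipschitz cannot simply be dropped. The denoiser $f_{\mathcal T}$ is piecewise an orthogonal projection, so it obeys (3) away from decision boundaries of the kind permitted in [2]. Its regularizer jumps across those boundaries. Such jumps do not help once (2) is minimized globally, because Lemma 1(b) needs no regularity.

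## IV. Matching Upper Bounds

We now bound the price for each individual prior. Let $C_y$ be the Poincaré constant of $y$. This is the least constant for which $\operatorname{Var}\chi(y)\le C_y\mathbb E\|\nabla\chi(y)\|^2$ for all locally Lipschitz, square-integrable $\chi$.

**Theorem 2 (Price for a given prior).** *Fix $S>0$. Uniformly over $p\in\mathcal P_N(S)$:*

(a) $\operatorname{mse}_{\rm hom}-\operatorname{mmse}=o(N)$.

(b) $V\le N^2\ell^2/16+o(N^2)$, *and*
$$\frac{4V}{(R+2\sqrt{C_y})^2}-o(N)\le\operatorname{mse}_{\rm ex}-\operatorname{mmse}\le\frac{4V}{R^2}+o(N).$$

(c) $\operatorname{mse}_{\rm red}-\operatorname{mmse}\le N\ell^2/(4S)+o(N)$, *even if the RED cost is required to be convex.*

Thus exactness is asymptotically free when $V=o(N^2)$. If $C_y=O(N)$, this condition is also necessary.

### A. Preliminaries

To prove uniformity, it suffices to treat an arbitrary sequence of priors. Define
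$$\psi(r)=\ln\mathbb E e^{x^\top r},\qquad Q_r(dx)=e^{x^\top r-\psi(r)}p(dx).$$
The mean and covariance of $Q_r$ are $m(r)=\nabla\psi(r)$ and $\Sigma(r)=\nabla^2\psi(r)$, and $\|m\|^2\le NS$. Because $\|x\|$ is fixed, $Q_y$ is the posterior and $m$ is the MMSE denoiser. In particular,
$$\operatorname{mse}(f)-\operatorname{mmse}=\|f(y)-m(y)\|_{L^2}^2.$$
We also have
$$\rho_{\rm TR}(y)=\tfrac12\|y\|^2+\tfrac12NS+\tfrac N2\ln2\pi-\psi(y).\tag{11}$$
Since $y^\top m(y)=NS+\mathbb E[x^\top z\mid y]$,
$$\|y^\top m(y)-NS\|_{L^2}\le\sqrt{NS}.\tag{12}$$

Write $\bar r=Rr/\|r\|$, and let
$$K=\mathrm{KL}(Q_{\bar y}\,\|\,p)=\bar y^\top m(\bar y)-\psi(\bar y).$$
The estimates used below, divided by $\sqrt N$, are bounded by a constant times $1+\|y\|^2/N$. So are $K/N$, $\psi(y)/N$, and $\rho_{\rm TR}(y)/N$. Their moments are therefore bounded, and approximations in probability among them also hold in $L^2$.

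**Lemma 5 (Normalizing the input).** *We have $\|m(\bar y)-m(y)\|=o_{\mathbb P}(\sqrt N)$. Moreover,*
$$\bar y^\top m(\bar y)=NS+o_{\mathbb P}(N),\qquad K=NS-\psi(y)+o_{\mathbb P}(N),\qquad 0\le K\le\tfrac12N\ell+o_{\mathbb P}(N).$$

*Proof.* Let $\varphi=\|m(x+z)-x\|^2\le4NS$. Gaussian integration by parts gives
$$\mathbb E[\varphi\,(\|z\|^2-N)]=2\,\mathbb E[(m(y)-x)^\top\Sigma(y)z]=2\,\mathbb E\operatorname{tr}\big(\Sigma(y)^2\big).$$
For the last equality, write $z=(y-m(y))+(m(y)-x)$ and condition on $y$. The left side is at most $4NS\sqrt{2N}$, so $\|\Sigma(y)\|_{\rm op}=O_{\mathbb P}(N^{3/4})$.

We have $\|y\|-R=O_{\mathbb P}(1)$, and hence $\tau=(R/\|y\|-1)\sqrt{NS}=O_{\mathbb P}(1)$. The variable $G=x^\top z/\sqrt{NS}$ is standard normal. Since $x^\top y=NS+\sqrt{NS}\,G$, the density of $Q_{\bar y}$ with respect to $Q_y$ is
$$H=e^{\tau G}/\mathbb E[e^{\tau G}\mid y].$$
Therefore $m(\bar y)-m(y)=\mathbb E[(x-m(y))H\mid y]$, and Cauchy–Schwarz yields
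$$\|m(\bar y)-m(y)\|^2\le\|\Sigma(y)\|_{\rm op}\,\mathbb E[H^2\mid y].$$
For any constant $T$, on the event $|\tau|\le T$, Jensen's inequality gives $\mathbb E[H^2\mid y]\le(\mathbb E[e^{2T|G|}\mid y])^2$. This is $O_{\mathbb P}(1)$ by Markov's inequality, which proves the first claim.

The next two claims follow from the first, from (12), and from the fact that $\psi$ is $\sqrt{NS}$-Lipschitz. By (11), they imply
$$\rho_{\rm TR}(y)=\tfrac N2\ln(2\pi e)+K+o_{\mathbb P}(N).\tag{13}$$

Finally, let $p_0$ be the $\mathcal N(0,PI)$ density. Since $\mathbb E[p_0(y)/p_y(y)]=1$, Markov's inequality gives
$$\rho_{\rm TR}(y)\le-\ln p_0(y)+O_{\mathbb P}(1)=\tfrac N2\ln(2\pi eP)+o_{\mathbb P}(N).$$
Comparison with (13) bounds $K$ from above. It is nonnegative because it is a divergence. ∎

### B. Proof of Theorem 2

*Part (a).* The denoiser $r\mapsto(\|r\|/R)\,m(\bar r)$, extended by $0$ at the origin, is homogeneous. By Lemma 5, it differs from $m(y)$ by $o_{\mathbb P}(\sqrt N)$.

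*Part (b), upper bounds.* By Lemma 5 and (13),
$$V=\operatorname{Var}K+o(N^2)\le\mathbb E(K-N\ell/4)^2+o(N^2)\le N^2\ell^2/16+o(N^2).$$
Take $\Psi(r)=(\|r\|/R)^2(\psi(\bar r)+c)$ with $c=\mathbb EK-NS/2$. This function is locally Lipschitz and 2-homogeneous, and
$$\nabla\Psi(r)=\frac{\|r\|}R\Big[m(\bar r)+\big(2\psi(\bar r)+2c-\bar r^\top m(\bar r)\big)\frac{\bar r}{R^2}\Big].$$
Lemma 5 gives
$$\nabla\Psi(y)-m(y)=-2(K-\mathbb EK)\,\bar y/R^2+o_{\mathbb P}(\sqrt N).$$
The mean square of this vector is $4V/R^2+o(N)$.

*Part (b), lower bound.* Let $f=\nabla\Psi$ be any exact denoiser. Put $\chi=\Psi-\psi$ and $e=\nabla\chi(y)=f(y)-m(y)$. With $c=NS/2-\mathbb E\chi(y)$, the identity $y^\top\nabla\Psi(y)=2\Psi(y)$ becomes
$$2(\psi(y)-c)=y^\top e-2\big(\chi(y)-\mathbb E\chi(y)\big)+\big(y^\top m(y)-NS\big).$$
Restrict to the event $\mathcal A=\{\|y\|\le R+N^{1/4}\}$, whose probability tends to one. By the Poincaré inequality and (12),
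$$2\|(\psi(y)-c)1_{\mathcal A}\|_{L^2}\le\big(R+N^{1/4}+2\sqrt{C_y}\big)\|e\|_{L^2}+\sqrt{NS}.$$
Whatever the value of $c$, the left side is at least
$$2\sqrt{\mathbb P(\mathcal A)\operatorname{Var}(\psi(y)\mid\mathcal A)}=2\sqrt V+o(N),$$
by (11) and the moment bounds. Since $V=O(N^2)$, the claim follows.

*Part (c).* The potential used in (b) need not be convex, so we construct another. Fix $a>\ell/2$ and let
$$h(r)=\max\Big\{\frac{\|r\|}R,\ \sup_{Q:\,\mathrm{KL}(Q\|p)\le Na}\Big[r^\top\mathbb E_Qx+\big(Na-\mathrm{KL}(Q\|p)\big)\frac{\|r\|}R\Big]\Big\}.$$
This function is convex, 1-homogeneous, positive away from $0$, and $O(\sqrt N)$-Lipschitz. Lemma 1(c) therefore applies to
$$\Psi=\frac{h^2}{2N(S+a)}.$$

For $Q$ of finite divergence,
$$\bar r^\top\mathbb E_Qx-\mathrm{KL}(Q\|p)=\psi(\bar r)-\mathrm{KL}(Q\|Q_{\bar r}).$$
Hence $h(r)=(\|r\|/R)(\psi(\bar r)+Na)$ on the open set where $\mathrm{KL}(Q_{\bar r}\|p)<Na$ and $\psi(\bar r)+Na>1$. By Lemma 5, this set contains $y$ with probability tending to one.

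On that event, put $u=a-K/N\in(0,a]$ and $A=(S+u)/(S+a)$. Then $\nabla h(y)=m(\bar y)+u\bar y/P$ and $h(y)=N(S+u)+o_{\mathbb P}(N)$, so
$$\nabla\Psi(y)=A\big(m(\bar y)+u\bar y/P\big)+o_{\mathbb P}(\sqrt N).$$

Let $m_\perp$ be the component of $m(\bar y)$ orthogonal to $\bar y$. By Lemma 5, the parallel component is $(S/P)\bar y+o_{\mathbb P}(\sqrt N)$. Since $\|m\|^2\le NS$, we get $\|m_\perp\|^2\le NS/P+o_{\mathbb P}(N)$. Thus
$$\frac{\|\nabla\Psi(y)-m(y)\|^2}N\le\frac{(A(S+u)-S)^2+S(1-A)^2}P+o_{\mathbb P}(1).$$
For $0\le u\le a$, we have $|A(S+u)-S|\le a$ and $0\le1-A\le a/S$. The fraction on the right is therefore at most $a^2(1+1/S)/P=a^2/S$. Take expectations, and then let $a\downarrow\ell/2$. ∎

### C. The Worst-Case Price

Let $\pi_{\rm ex}(S)$ be any limit point, as $N\to\infty$, of
$$\frac1N\sup_{p\in\mathcal P_N(S)}(\operatorname{mse}_{\rm ex}-\operatorname{mmse}),$$
and define $\pi_{\rm red}(S)$ in the same way.

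**Corollary 1.** *For every $S>0$,*
$$\frac1{(1+\arctan\sqrt S)^2}\cdot\frac{\ln^2(1+S)}{4(1+S)}\le\pi_{\rm ex}(S)\le\frac{\ln^2(1+S)}{4(1+S)}.$$
*The two sides differ by a factor less than $7$. Furthermore,*
$$\pi_{\rm ex}(S)\sim\frac{S^2}4\quad(S\to0),\qquad\pi_{\rm ex}(S)\sim\pi_{\rm red}(S)\sim\frac{\ln^2S}{4S}\quad(S\to\infty).$$

*Proof.* Theorems 1 and 2 give $\beta(S)\le\pi_{\rm ex}\le\ell^2/(4P)$ and $\beta(S)\le\pi_{\rm red}\le\ell^2/(4S)$.

Taking $s=S$ in (5) gives $\Lambda(s)=\arctan\sqrt S$. This proves the first display and the limit $S\to0$, and $(1+\pi/2)^2<7$.

For $S\to\infty$, take $1+s=P/\ell$. Then $\ln(1+s)\sim\ell$ and $\Lambda(s)\le\arcsin\ell^{-1/2}\to0$. ∎

### D. Relation to Existing Work

The impossibility theorem of [2] concerns a given non-symmetric denoiser. It leaves open whether another denoiser could obey (3) with equal accuracy. Theorem 1 shows that, in general, no regular denoiser can.

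Explicit regularization as such is not the obstacle, since the MMSE denoiser is a penalized least-squares estimator for a possibly nonconvex penalty [9]. Fundamental limits are known for convex penalties under random designs [10], [11]. Our lower bounds allow nonconvex penalties and arise from the degree of homogeneity.

The Jacobian of a trained bias-free denoiser is reported to be non-symmetric in [12], and optimal noise-blind denoisers are characterized in [13], [14]. We are not aware of an MSE lower bound in this literature for denoisers that are both homogeneous and symmetric.

The closest work is that of Guth, Kadkhodaie, and Simoncelli [6]. They train an energy of the RED form, observe essentially no denoising penalty on ImageNet, and find that image log-probabilities do not concentrate. Our worst-case bounds do not contradict their experiment. Theorem 2 shows that, at fixed energy, the spread of the noisy log-density controls the penalty, and that its effect is damped by $R^2$.

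Several ingredients of our proofs are borrowed. The principle that scores constrain energy differences only along populated paths appears in [6] and, through Poincaré constants, in [15]. The conditional velocity $u_t$ is the device behind flow matching [16]. The tree is a superposition code with successive decoding [17].

## V. RED Fixed Points Versus RED Minimizers

For the model (1), the RED algorithms seek a solution of
$$\hat x-y+\lambda(\hat x-f(\hat x))=0.\tag{14}$$
In particular, the RED-PG algorithm of [2] iterates
$$r_{j+1}=\frac{y+\lambda\big((L-1)r_j+f(r_j)\big)}{1+\lambda L}.\tag{15}$$
We now drop the energy constraint and compare (15) with minimization of (2).

Let $1\le k\le N/4$ and $n=N-k$, and split vectors as $r=(r',r'')\in\mathbb R^n\times\mathbb R^k$. Put $\bar v=\sqrt{N/k}$, and draw $v$ from the probability measure proportional to
$$\sqrt N\,\delta_1+\sqrt k\,\delta_{\bar v}+2\sqrt k\,v^{-3}1_{(1,\bar v)}(v)\,dv.\tag{16}$$
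Given $v$, let $x'\sim\mathcal N(0,(v^2-1)I)$ and $x''=0$. The continuous part of (16) is a truncated prior of Strawderman's type [18].

The last $k$ measurements contain only noise. In the spirit of James and Stein [19], we use them to set a shrinkage threshold:
$$f_0(r)=\Big(\Big(1-\gamma\frac{\|r''\|}{\|r'\|}\Big)_+r',\ 0\Big),\qquad\gamma=\sqrt{n/k},$$
with $f_0(r)=0$ when $r'=0$. This denoiser is homogeneous and Lipschitz.

**Theorem 3 (Separation).** *Under this prior:*

(a) *Every exact denoiser, and hence every RED minimizer, has MSE at least $N-4\sqrt{kN}$.*

(b) *With $f=f_0$, $\lambda\ge k$, and $L\ge1$, iteration (15) converges geometrically from any initialization. Its limit has MSE at most $5N/k+8\sqrt{kN}$.*

*For $k=\lceil N^{1/3}\rceil$ and large $N$, these bounds are $N-O(N^{2/3})$ and $O(N^{2/3})$, respectively.*

*Proof.* (a) Let $f$ be exact and $e=f(y)-x$. Write $\mathbb E_v$ for expectation given $v$, and put $M(v)=\mathbb E_v\rho_f(y)$ and $\epsilon(v)^2=\mathbb E_v\|e\|^2$. Since $2M(v)=N-\mathbb E_v[y^\top e]$,
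$$|2M(v)-N|\le v\sqrt N\,\epsilon(v).\tag{17}$$

Given $v$, the vector $y$ has the law of $(vz',z'')$. Differentiate under the expectation, and use $y^\top\nabla\rho_f(y)=2\rho_f(y)$ and $\nabla\rho_f(y)=z-e$. This gives
$$v\frac{dM}{dv}=2M(v)-\mathbb E_v[(z'')^\top(z''-e'')]\ge2M(v)-k-\sqrt k\,\epsilon(v).$$
Integrating the derivative of $2M(v)/v^2$ yields
$$2M(1)\le\frac{2M(\bar v)}{\bar v^2}+k+\int_1^{\bar v}2\sqrt k\,v^{-3}\epsilon(v)\,dv.$$
Applying (17) at both endpoints, we obtain
$$N-2k\le\sqrt N\,\epsilon(1)+\sqrt k\,\epsilon(\bar v)+\int_1^{\bar v}2\sqrt k\,v^{-3}\epsilon(v)\,dv.$$
The right side is the integral of $\epsilon$ against (16), whose mass is at most $\sqrt N+2\sqrt k$. By Jensen's inequality,
$$\sqrt{\operatorname{mse}(f)}\ge\frac{N-2k}{\sqrt N+2\sqrt k}\ge\sqrt N-2\sqrt k\ge0.$$
Squaring proves (a).

(b) Block soft thresholding is 1-Lipschitz in its input and in its threshold. Thus $f_0$ is nonexpansive in the norm $\|r'\|+\gamma\|r''\|$. In that norm, (15) is a contraction with factor $\lambda L/(1+\lambda L)$, so it converges to the unique solution of (14).

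That solution is
$$\hat x=\frac{y+\lambda f_0(y)}{1+\lambda}.$$
Indeed, checking the cases $\|y'\|\le\gamma\|y''\|$ and $\|y'\|>\gamma\|y''\|$ gives $f_0(\hat x)=f_0(y)$, from which (14) follows. By convexity,
$$\mathbb E\|\hat x-x\|^2\le\frac N{1+\lambda}+\operatorname{mse}(f_0)\le\frac Nk+\operatorname{mse}(f_0).$$

It remains to bound $\operatorname{mse}(f_0)$. A standard Gaussian $g\in\mathbb R^d$ obeys
$$\mathbb E(\|g\|-\sqrt d)^2\le\mathbb E(\|g\|^2-d)^2/d=2.$$
When $v=1$, we have $x=0$ and
$$\|f_0(y)\|\le\big|\|z'\|-\sqrt n\big|+\gamma\big|\|z''\|-\sqrt k\big|.$$
The conditional MSE is then at most $4(1+\gamma^2)=4N/k$.

When $v>1$, we have $\|f_0(y)-x\|\le\|z'\|+\gamma\|z''\|$, so the conditional MSE is at most $4n$. This case has probability at most $2\sqrt{k/N}$. Hence $\operatorname{mse}(f_0)\le4N/k+8\sqrt{kN}$. ∎

The example shows how a non-symmetric Jacobian can help. Under (14), the noise-only coordinates set the threshold for the other coordinates and receive no feedback from them. Under (2), the optimizer can switch the regularizer off by erasing the noise-only coordinates, because $\rho_{f_0}(y',0)=0$. Part (a) shows that no other homogeneous denoiser escapes the resulting loss.

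## VI. Conclusion

For Gaussian denoising at fixed image energy, homogeneity and Jacobian symmetry are each asymptotically free. Imposing both, with a locally Lipschitz regularizer, can raise a vanishing per-pixel error to a positive constant. We determined the worst-case increase within a factor of $7$ at every SNR, and with its exact leading constant at low and high SNR. For a scale-mixture prior, we showed that solving the RED fixed-point equation can remove almost all of the noise when minimizing the RED cost of any homogeneous denoiser removes almost none.

Our priors are constructed examples, and we considered only the identity measurement operator. The exact worst-case constant at intermediate SNR remains open, as does the size of the price for natural images.

## References

[1] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

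[2] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, 2019; arXiv:1806.02296.

[3] S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, and C. Fernandez-Granda, "Robust and interpretable blind image denoising via bias-free convolutional neural networks," *ICLR*, 2020.

[4] R. Cohen, Y. Blau, D. Freedman, and E. Rivlin, "It has potential: Gradient-driven denoisers for convergent solutions to inverse problems," *NeurIPS*, 2021.

[5] S. Hurault, A. Leclaire, and N. Papadakis, "Gradient step denoiser for convergent plug-and-play," *ICLR*, 2022.

[6] F. Guth, Z. Kadkhodaie, and E. P. Simoncelli, "Learning normalized image densities via dual score matching," *NeurIPS*, 2025; arXiv:2506.05310.

[7] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, 2011.

[8] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

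[9] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, 2011.

[10] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[11] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[12] N. Markou, "Small, bias-free, blind and convolutional denoiser: A compact ConvNeXt U-Net for blind Gaussian color-image denoising," arXiv:2607.22793, 2026.

[13] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli, "Blind denoising diffusion models and the blessings of dimensionality," arXiv:2602.09639, 2026.

[14] M. Sahraee-Ardakan, M. Delbracio, and P. Milanfar, "The geometry of noise: Why diffusion models don't need noise conditioning," arXiv:2602.18428, 2026.

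[15] F. Koehler, A. Heckett, and A. Risteski, "Statistical efficiency of score matching: The view from isoperimetry," *ICLR*, 2023.

[16] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, "Flow matching for generative modeling," *ICLR*, 2023.

[17] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

[18] W. E. Strawderman, "Proper Bayes minimax estimators of the multivariate normal mean," *Ann. Math. Statist.*, 1971.

[19] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1961.
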